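\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}
\allowdisplaybreaks[4]

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}

\title{Private Multiple Linear Computation With Fixed Access Patterns: The Asymptotically Optimal Download-Access Tradeoff}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

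\begin{abstract}
In private multiple linear computation (PMLC), a user obtains $P$ linear combinations of $M$ files from $N$ servers that store the files uncoded, where any $T$ servers may collude and any $S$ may be unresponsive. We measure server computation by the \emph{load}, the average number of servers that read a stored symbol. For schemes, linear or not, in which the positions read do not depend on the queries, we determine the optimal tradeoff between load and download as $M\to\infty$, for all parameters and every finite field. At integer load $r\geq S+T+1$, the optimal download per desired symbol is the mean of $a/(a-T)$, where $a$ is the number of responsive servers among $r$ random servers. An explicit scheme built from exterior powers of a Reed--Solomon code attains it.

Query-dependent reading can do much better. For a fixed field and fixed $P$ and $\varepsilon\in(0,1)$, and for $N$ at least a large constant times $S+T$, download $1+\varepsilon$ per desired symbol is possible at load $O(\Gamma_0^{1-\varepsilon}(S+T)^{\varepsilon})$, where $\Gamma_0=1+S+T^2/N$. Load $\Gamma_0/5$ is necessary if the file and answer lengths stay bounded as $M\to\infty$.
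\end{abstract}

\section{Introduction}

Outsourcing a computation to distributed servers raises the question of how to hide the computation from them. Information-theoretic privacy has two main costs. The user downloads interference along with the desired result, and the servers process data that the user does not need. In the standard download-optimal schemes, every server processes essentially all of the data.

Private linear computation (PLC) was introduced in \cite{SJcomp,MM} as an extension of private information retrieval (PIR) \cite{CGKS}, and its version with several linear combinations, PMLC, was studied in \cite{Gholami}. With $N$ servers, of which $T$ collude and $S$ are unresponsive, the optimal download per desired symbol tends to $\frac{N-S}{N-S-T}$ as the number of files grows \cite{SJrobust}. Zhu, Li, Tang, and Deng \cite{ZLTD} asked how communication can be traded against computation in this setting. By forcing zeros into the queries at public positions, their scheme lets each symbol be processed by only $r$ servers, for any $S+T+1\leq r\leq N$, at download $\frac{N-S}{r-S-T}$. They gave no converse for $r<N$.

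The number of symbols read is a standard measure of server work in PIR \cite{BIM,ZYES}. When the positions read are fixed in advance, limiting this number is the same as limiting uncoded storage. That problem was solved for PIR with $T=1$ and $S=0$ in \cite{AKT}. Reference \cite{JJgraph} allows collusion, but places whole files on prescribed subsets of servers. We know of no earlier characterization that allows an arbitrary placement of symbols together with colluding and unresponsive servers.

The main contribution of this paper is such a characterization, in the limit of many files (Theorem~\ref{thm:main}). The difficulty comes from the unresponsive servers. A symbol that loses many of its $r$ readers needs a large download from the others, while a symbol that loses none needs little. The servers do not know which symbols have been hit, so it seems that they must send enough for the worst case on every symbol. We show that they need not: one fixed answer per server achieves the download that would be needed if the unresponsive servers were announced after the data had been read.

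We then drop the assumption of fixed positions (Theorem~\ref{thm:dyn}). Over a fixed field, with $P$ fixed and many servers, the number of readers per symbol can be far below $T$ on average while privacy stays perfect and the download stays nearly optimal.

The first scheme uses the staircase structure of communication-efficient secret sharing \cite{HLKB,BR}, which was applied to PIR in \cite{BRpir}. The new step is to combine the staircases of different server subsets through an exterior power. Exterior powers have been used for a different purpose in regenerating codes \cite{EM,DLW}. The averaging in our converse follows the method of multilevel diversity coding \cite{RYH}. The second result draws on bounded indistinguishability \cite{BIVW,BMTW}, lifted codes \cite{GKS}, and the disjoint recovery sets of PIR codes \cite{FVY}. Sparse shares without collusion were studied in \cite{BEWX}.

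\subsubsection*{Notation}
Indices start from $0$, and $[m:n)=\{m,\ldots,n-1\}$. Boldface letters are vectors and matrices, and calligraphic letters are sets. We write $\bA_{\cS}$ for $(\bA_n)_{n\in\cS}$, and $\mathbf{e}_i$ for a unit vector. Entropies are in $q$-ary units.

\section{Problem Formulation}

Let $T\geq1$, $S\geq0$, and $N\geq S+T+1$. Each of $N$ servers stores a matrix $\bW\in\F_q^{M\times L}$ with independent uniform entries, whose rows are the $M$ files. The user has an arbitrary matrix $\bC\in\F_q^{P\times M}$ and wants $\bC\bW$. As in \cite{ZLTD}, a scheme has three phases.

\begin{enumerate}
\item \emph{Query Phase:} Given $\bC$, the user draws queries $\cQ=\cQ_{[0:N)}$ independently of $\bW$ and sends $\cQ_n$ to server $n$.
\item \emph{Answer Phase:} Server $n$ computes an answer $\bA_n$ by a deterministic procedure that reads entries of $\bW$. The next position read may depend on $\cQ_n$ and on the values already read. An unknown set $\cS$ of $S$ answers is lost.
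\item \emph{Decoding Phase:} The user computes $\bC\bW$ from $\bC$, the queries, and the remaining answers.
\end{enumerate}
Two constraints are imposed.
\begin{itemize}
\item \textbf{Correctness:} For every $\bC$ and every $\cU\subseteq[0:N)$ of size $N-S$, we have $H(\bC\bW\mid\bA_{\cU},\cQ)=0$.
\item \textbf{Privacy:} For every $\cT\subseteq[0:N)$ with $|\cT|\leq T$, the distribution of $\cQ_{\cT}$ does not depend on $\bC$.
\end{itemize}
We study two metrics. By privacy, neither depends on $\bC$.
\begin{enumerate}
\item The \emph{download cost} is
\begin{equation*}
D=\max_{|\cU|=N-S}\ \sum_{n\in\cU}H(\bA_n).
\end{equation*}
\item The \emph{load} $\Gamma$ is the expected number of entries read, summed over all $N$ servers and divided by $ML$.
\end{enumerate}

A scheme has a \emph{fixed access pattern} if the set of positions read by each server depends on neither the queries nor $\bW$. The scheme of \cite{ZLTD} with parameter $R$ has a fixed access pattern and load $N-R$.

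Fix $q,N,T,S,P$. Let $d^*(\gamma)$ be the infimum of $\limsup D/(PL)$ over all sequences of schemes with fixed access patterns, $M\to\infty$, and $\limsup\Gamma\leq\gamma$. The file length may grow arbitrarily with $M$, and the upload is not restricted.

\section{Main Results and Discussions}

For an integer $r$ with $S+T+1\leq r\leq N$, define
\begin{equation}\label{eq:dr}
d_r=\sum_{u=0}^{S}\frac{\binom{S}{u}\binom{N-S}{r-u}}{\binom{N}{r}}\cdot\frac{r-u}{r-u-T}.
\end{equation}

\begin{Theorem}\label{thm:main}
For PMLC with fixed access patterns, over any $\F_q$ and for any $P$, we have $d^*(\gamma)=\infty$ if $\gamma<S+T+1$. On the interval $[S+T+1,N]$, the function $d^*$ is the piecewise linear interpolation of the points $(r,d_r)$.

The point $(r,d_r)$ is attained for every $M$ by the scheme of Section~\ref{sec:scheme}, with a file length that does not depend on $M$. If $q\geq N$, this scheme uploads $N(r-T)PM$ symbols, and each server performs at most
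\begin{equation*}
\big(1+\ln(S+1)\big)\frac{r}{N}PML
\end{equation*}
multiplications, plus a number that does not depend on $M$.
\end{Theorem}

The theorem has the following consequences.
\begin{itemize}
\item Since $d_r\leq\frac{r-S}{r-S-T}$, the download $\frac{N-S}{r-S-T}$ of \cite{ZLTD} is optimal only at $r=N$. At the smallest load $r=S+T+1$ it equals $N-S$, whereas $d_r\to1+\frac{T}{S+1}$ as $N\to\infty$ with $S,T$ fixed.
\item A natural improvement is to run that scheme separately on every $r$-subset of servers, which gives $\frac{N-S}{N}\cdot\frac{r}{r-S-T}$. This is optimal for $S=0$, but not when $S\geq1$ and $r<N$. For $N=20$, $T=S=2$, and $r=5$, the original download is $18$, the improved one is $4.5$, and the optimum is $71/38\approx1.87$.
\item The converse uses only matrices $\bC$ that select files, and in the scheme every server reads the same fraction of the data. Hence $1/d^*(\mu N)$ is also the asymptotic capacity of $T$-colluding PIR with $S$ unresponsive servers when each server stores an uncoded fraction $\mu$ of the data. The case $T=1$, $S=0$ is the many-file limit of \cite{AKT}, and the case $\mu=1$ is that of \cite{SJrobust}.
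\end{itemize}

The next theorem concerns schemes whose access pattern need not be fixed. Put
\begin{equation*}
\Gamma_0=1+S+T^2/N.
\end{equation*}

\begin{Theorem}\label{thm:dyn}
(a) For every $q$ and $\varepsilon\in(0,1)$ there is a constant $c$ with the following property. If $N\geq c(S+T)$, then for some $L\leq N$ and all $M,P$ there is a PMLC scheme with
\begin{equation*}
D\leq(1+\varepsilon)PL,\qquad \Gamma\leq cP\,\Gamma_0^{1-\varepsilon}(S+T)^{\varepsilon}.
\end{equation*}

(b) Fix $q,N,T,S,P,L$ and a finite alphabet for the answers. Every sequence of PMLC schemes with $M\to\infty$ satisfies
\begin{equation*}
\liminf\Gamma\geq\max\Big\{S+1,\frac{(T+1)^2}{4N}\Big\}\geq\frac{\Gamma_0}{5}.
\end{equation*}
\end{Theorem}

For example, fix $q$ and $P$, and let $S=0$ and $T=\lfloor\sqrt N\rfloor$. A fixed access pattern needs load $T+1$ for any bounded download. Part (a) gives download $(1+\varepsilon)PL$ at load $O(T^{\varepsilon})$.

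\begin{Remark}
Both theorems assume uncoded storage. With coded storage, loads below those of Theorem~\ref{thm:main} are possible \cite{FGHK}. We do not claim that the upload or the number of multiplications in Theorem~\ref{thm:main} is optimal, and its scheme needs a file length divisible by $\binom Nr$. The exact tradeoff without fixed access patterns remains open. For fixed $q$ and $P$, the two bounds of Theorem~\ref{thm:dyn} differ by a factor $O(N^{\varepsilon})$.
\end{Remark}

\section{An Optimal PMLC Scheme With a Fixed Access Pattern}\label{sec:scheme}

This section proves the achievability part of Theorem~\ref{thm:main}. We first show the idea in a small case.

\subsection{Illustrative Example}

Let $N=4$, $T=S=P=1$, $r=3$, and $L=8$, and let $\alpha_0,\ldots,\alpha_3\in\F_q$ be distinct. Call the columns of $\bW$ $\mathbf{u}_i$ and $\mathbf{v}_i$, for $i\in[0:4)$. These two columns are read by every server except server $i$.

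The user has a row vector $\mathbf{c}$, draws uniform row vectors $\mathbf{z}_0,\mathbf{z}_1$, and sends server $n$ the values at $\alpha_n$ of
\begin{equation*}
\bF_0(x)=\mathbf{z}_0+x\,\mathbf{c},\qquad \bF_1(x)=\mathbf{z}_1+x^2\mathbf{c}.
\end{equation*}
For each $i\neq n$, server $n$ can evaluate at $\alpha_n$ the polynomials
\begin{align*}
f_i(x)&=\bF_0(x)\mathbf{u}_i+\bF_1(x)\mathbf{v}_i=*+x\,\mathbf{c}\mathbf{u}_i+x^2\mathbf{c}\mathbf{v}_i,\\
g_i(x)&=\bF_0(x)\mathbf{v}_i=*+x\,\mathbf{c}\mathbf{v}_i,
\end{align*}
where $*$ stands for interference. It sends the three values $f_i(\alpha_n)$. In place of the three values $g_i(\alpha_n)$, it sends only their pairwise differences, which take two symbols.

By symmetry, suppose that server $3$ is unresponsive. The user has three values of $f_3$, and so learns $\mathbf{c}\mathbf{u}_3$ and $\mathbf{c}\mathbf{v}_3$. For $i\neq3$, the two servers other than $i$ and $3$ supply two values of $g_i-g_3$. The slope of this line is $\mathbf{c}\mathbf{v}_i-\mathbf{c}\mathbf{v}_3$, which gives $\mathbf{c}\mathbf{v}_i$. The two available values of $f_i$ then give $\mathbf{c}\mathbf{u}_i$.

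The download is $15$ symbols, in agreement with $d_3=15/8$. Sending all the values $g_i(\alpha_n)$ would cost $18$, and the scheme of \cite{ZLTD} costs $24$. The saving is possible because the user never needs the interference in an individual $g_i$.

\subsection{General Description of the Scheme}

We may assume $q\geq N$. Otherwise, regard groups of $e$ symbols of each file as elements of $\F_{q^e}$, with $q^e\geq N$. This changes neither $\Gamma$ nor $D/(PL)$. Fix distinct $\alpha_0,\ldots,\alpha_{N-1}\in\F_q$, and put
\begin{equation*}
k_s=r-T-s\quad(0\leq s\leq S),\qquad \ell=\operatorname{lcm}(k_0,\ldots,k_S).
\end{equation*}
Let $L=\ell\binom Nr$. Longer files are handled in blocks of this length with the same queries. Label the columns of $\bW$ as $\mathbf{w}_{\cR,j}$, where $\cR$ is an $r$-subset of $[0:N)$ and $j\in[0:\ell)$. The column $\mathbf{w}_{\cR,j}$ is read by the servers in $\cR$. The user wants all the vectors $\mathbf{y}_{\cR,j}=\bC\mathbf{w}_{\cR,j}$.

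\subsubsection*{Queries}
The user draws independent uniform matrices $\mathbf{Z}_{i,t}\in\F_q^{P\times M}$ and forms
\begin{equation}\label{eq:query}
\bF_i(x)=\sum_{t=0}^{T-1}x^t\mathbf{Z}_{i,t}+x^{T+i}\bC,\qquad i\in[0:k_0).
\end{equation}
The query $\cQ_n$ consists of the matrices $\bF_i(\alpha_n)$, $i\in[0:k_0)$.

\subsubsection*{The staircase}
Following \cite{HLKB}, we arrange the indices $[0:\ell)$ into families $\cL_0,\ldots,\cL_S$ of lists, where each list in $\cL_s$ has length $k_s$. To form $\cL_0$, cut $[0:\ell)$ into lists of length $k_0$. To form $\cL_s$ for $s\geq1$, take the entry in position $k_s$ from every list in $\cL_0,\ldots,\cL_{s-1}$, and cut the resulting sequence into lists of length $k_s$. Positions start from $0$, so these entries exist. By induction the sequence has length $\ell/k_{s-1}$, which is divisible by $k_s$ because $k_{s-1}=k_s+1$. Hence
\begin{equation}\label{eq:count}
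|\cL_0|+\cdots+|\cL_s|=\ell/k_s.
\end{equation}

For a list $\mathbf{j}=(j_0,\ldots,j_{k_s-1})\in\cL_s$, define
\begin{align}
f_{\cR,\mathbf{j}}(x)&=\sum_{i=0}^{k_s-1}\bF_i(x)\mathbf{w}_{\cR,j_i}\notag\\
&=\zeta_{\cR,\mathbf{j}}(x)+\sum_{i=0}^{k_s-1}x^{T+i}\mathbf{y}_{\cR,j_i}.\label{eq:f}
\end{align}
The interference $\zeta_{\cR,\mathbf{j}}$ has degree less than $T$. Every server $n\in\cR$ can compute $f_{\cR,\mathbf{j}}(\alpha_n)$.

\begin{Lemma}\label{lem:stair}
Fix $\cR$ and $u\leq S$. Suppose that for every list $\mathbf{j}$ in $\cL_0,\ldots,\cL_u$, the user knows the values at $r-u$ distinct points of a polynomial that differs from $f_{\cR,\mathbf{j}}$ only in degrees below $T$. Then the user can recover $\mathbf{y}_{\cR,j}$ for all $j\in[0:\ell)$.
\end{Lemma}
\begin{IEEEproof}
Decode the families in the order $s=u,u-1,\ldots,0$. Consider a list in $\cL_s$. Its entries in positions $k_u$ and above occur in the families $\cL_{s+1},\ldots,\cL_u$, which have been decoded. After their terms are subtracted, the polynomial has degree less than $T+k_u=r-u$. Interpolation gives its coefficients, and those of degree at least $T$ are the remaining vectors of the list. Finally, $\cL_0$ contains every index.
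\end{IEEEproof}

\subsubsection*{Answers}
The exterior power $\bigwedge^r\F_q^N$ has the basis $\mathbf{e}_{\cR}=\bigwedge_{i\in\cR}\mathbf{e}_i$, with factors in increasing order. Write $\omega_{\cR}$ for the coordinates of an element $\omega$ in this basis.

Let $\mathcal{H}\subseteq\F_q^N$ be the Reed--Solomon code of dimension $S$ with evaluation points $\alpha_n$. For $0\leq s\leq S$, let $\cV_{n,s}$ be the span of all products
\begin{equation}\label{eq:V}
\mathbf{e}_n\wedge\mathbf{h}_1\wedge\cdots\wedge\mathbf{h}_s\wedge\mathbf{v}_1\wedge\cdots\wedge\mathbf{v}_{r-1-s}
\end{equation}
with $\mathbf{h}_i\in\mathcal{H}$ and $\mathbf{v}_i\in\F_q^N$. For every $s$, every $\mathbf{j}\in\cL_s$, and every $\omega$ in a fixed basis of $\cV_{n,s}$, server $n$ sends
\begin{equation}\label{eq:answer}
\sum_{\cR}\omega_{\cR}\,f_{\cR,\mathbf{j}}(\alpha_n)\in\F_q^P.
\end{equation}
The factor $\mathbf{e}_n$ forces $\omega_{\cR}=0$ whenever $n\notin\cR$, so the server uses only its own columns. By linearity, its answer determines \eqref{eq:answer} for every $\omega\in\cV_{n,s}$.

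\subsubsection*{Decoding}
The spaces $\cV_{n,s}$ do not depend on the unresponsive set $\cS$, but each choice of $\cS$ gives them a convenient basis. For $i\in\cS$, let $\mathbf{b}_i$ be the unique codeword of $\mathcal{H}$ that agrees with $\mathbf{e}_i$ on the coordinates in $\cS$. For $i\notin\cS$, let $\mathbf{b}_i=\mathbf{e}_i$. Put $\mathbf{b}_{\cR}=\bigwedge_{i\in\cR}\mathbf{b}_i$ and $u(\cR)=|\cR\cap\cS|$.

\begin{Lemma}\label{lem:wedge}
(i) The difference $\mathbf{b}_{\cR}-\mathbf{e}_{\cR}$ is a linear combination of elements $\mathbf{e}_{\cR'}$ with $u(\cR')<u(\cR)$.

(ii) For $n\notin\cS$, the elements $\mathbf{b}_{\cR}$ with $n\in\cR$ and $u(\cR)\geq s$ form a basis of $\cV_{n,s}$.
\end{Lemma}
\begin{IEEEproof}
For $i\in\cS$, the vector $\mathbf{b}_i-\mathbf{e}_i$ is supported outside $\cS$. Expanding the product gives (i).

The $\mathbf{b}_i$ form a basis of $\F_q^N$, and those with $i\in\cS$ form a basis of $\mathcal{H}$. Expand \eqref{eq:V} in this basis. Every nonzero term contains the factor $\mathbf{b}_n=\mathbf{e}_n$ and at least $s$ distinct factors indexed by $\cS$. Conversely, every $\mathbf{b}_{\cR}$ with these properties has the form \eqref{eq:V} up to sign. The $\mathbf{b}_{\cR}$ are linearly independent, so (ii) follows.
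\end{IEEEproof}

The user treats the sets $\cR$ in order of increasing $u=u(\cR)$. Let $\omega=\mathbf{b}_{\cR}$, $s\leq u$, and $\mathbf{j}\in\cL_s$. By Lemma~\ref{lem:wedge}(ii), $\omega\in\cV_{n,s}$ for each of the $r-u$ servers $n\in\cR\setminus\cS$. These servers therefore supply $r-u$ values of one and the same polynomial, which by Lemma~\ref{lem:wedge}(i) is
\begin{equation*}
f_{\cR,\mathbf{j}}(x)+\sum_{\cR':\,u(\cR')<u}\omega_{\cR'}f_{\cR',\mathbf{j}}(x).
\end{equation*}
The sets $\cR'$ in the sum have already been decoded. By \eqref{eq:f}, the user can subtract all of their terms of degree at least $T$. What remains differs from $f_{\cR,\mathbf{j}}$ only in degrees below $T$, so Lemma~\ref{lem:stair} yields every $\mathbf{y}_{\cR,j}$. This proves correctness.

\subsection{Performance Analysis}

\subsubsection*{Download Cost}
By Lemma~\ref{lem:wedge}(ii) and \eqref{eq:count}, the number of symbols sent by the responsive servers is
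\begin{align*}
P\sum_{n\notin\cS}\sum_{s=0}^{S}|\cL_s|\dim\cV_{n,s}
&=P\sum_{\cR}\big(r-u(\cR)\big)\sum_{s\leq u(\cR)}|\cL_s|\\
&=P\ell\sum_{\cR}\frac{r-u(\cR)}{r-u(\cR)-T}.
\end{align*}
This equals $d_rPL$ for every $\cS$.

\subsubsection*{Upload Cost}
Each query has $k_0PM=(r-T)PM$ symbols.

\subsubsection*{Server Computation}
Each column has $r$ readers, so $\Gamma=r$. The total length of the lists is
\begin{equation*}
\ell+\sum_{s=1}^{S}\frac{\ell}{k_{s-1}}\leq\ell\big(1+\ln(S+1)\big).
\end{equation*}
Each list entry costs $PM$ multiplications in \eqref{eq:f}, and a server belongs to $\frac rN\binom Nr$ sets $\cR$. The cost of then forming \eqref{eq:answer} does not depend on $M$. This gives the stated bound.

\subsubsection*{Privacy}
A uniformly random polynomial of degree less than $T$ takes independent uniform values at any $T$ distinct points. By \eqref{eq:query}, any $T$ queries are thus uniformly distributed, whatever $\bC$ is.

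To obtain the segment between two consecutive points $(r,d_r)$, divide the columns between the two schemes and use independent queries.

\section{Converse for Fixed Access Patterns}

We now complete the proof of Theorem~\ref{thm:main}. Consider any scheme with a fixed access pattern.

\subsection{Reduction to Small Leakage}

Let $B=\lfloor M/P\rfloor$, and divide the first $BP$ files into $B$ blocks of $P$ files. For $\cR\subseteq[0:N)$, a symbol has \emph{type} $\cR$ if it is read by exactly the servers in $\cR$. Let $X_{k,\cR}$ be the symbols of type $\cR$ in block $k$, and let $|X_{k,\cR}|$ be their number. Let $X_{<k,\cR}$ be the symbols of type $\cR$ in earlier blocks, and let $\bW_{\neq\cR}$ be all symbols of $\bW$ of other types. Define
\begin{equation*}
\lambda_k=\sum_{\cR}\sum_{\substack{\cT\subseteq\cR\\|\cT|\leq T}}
I\big(X_{k,\cR};\bA_{\cT}\mid\cQ_{\cT},X_{<k,\cR},\bW_{\neq\cR}\big).
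\end{equation*}
By privacy, no term depends on $\bC$. We may therefore sum over $k$ with a single $\bC$. By the chain rule, each pair $(\cR,\cT)$ contributes at most $H(\bA_{\cT})\leq D$ to this sum. Hence
\begin{equation}\label{eq:lambda}
\sum_{k=0}^{B-1}\lambda_k\leq3^ND.
\end{equation}

Now fix $k$, and let $\bC$ be the matrix that selects block $k$. In Lemmas~\ref{lem:leak} and~\ref{lem:block}, every entropy is conditioned on $\cQ$ and on all blocks before $k$. We write $X$ for block $k$ and $X_{\cR}$ for $X_{k,\cR}$. For a family $\cE$ of types, $X_{\cE}$ is the part of $X$ with types in $\cE$, and $X_{\cE^c}$ is the rest of $X$.

Privacy concerns only $T$ servers at a time. The following lemma extends it to large sets of servers, provided that few of them read any one of the symbols in question.

\begin{Lemma}\label{lem:leak}
If $|\cR\cap\cI|\leq T$ for every $\cR\in\cE$, then
\begin{equation*}
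I(X_{\cE};\bA_{\cI}\mid X_{\cE^c})\leq\lambda_k.
\end{equation*}
\end{Lemma}
\begin{IEEEproof}
Expand the left side over $\cR\in\cE$ by the chain rule. The symbols are independent of each other and of $\cQ$. So the term for $\cR$ does not decrease when its conditioning is enlarged to $(\cQ,X_{<k,\cR},\bW_{\neq\cR})$.

This conditioning determines the answers of all servers outside $\cR$. We may thus replace $\bA_{\cI}$ by $\bA_{\cT}$, where $\cT=\cR\cap\cI$. Since $\bA_{\cT}$ is a function of $(\cQ_{\cT},\bW)$ and $\cQ$ is independent of $\bW$, we may also replace $\cQ$ by $\cQ_{\cT}$. The resulting expressions are distinct terms of $\lambda_k$.
\end{IEEEproof}

\subsection{A Lower Bound on the Interference}

\begin{Lemma}\label{lem:block}
If $|\cR|\leq S+T$, then $|X_{\cR}|\leq\lambda_k$. Moreover,
\begin{equation}\label{eq:block}
D\geq\sum_{|\cR|>S+T}d_{|\cR|}\,|X_{\cR}|-2N^2\lambda_k.
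\end{equation}
\end{Lemma}
\begin{IEEEproof}
Put $N'=N-S$. If $|\cR|\leq S+T$, some set $\cU$ of size $N'$ has $|\cR\cap\cU|\leq T$. Since $\bA_{\cU}$ determines $X$, Lemma~\ref{lem:leak} with $\cE=\{\cR\}$ gives the first claim.

For the second claim, fix any $\cU$ of size $N'$. For $\cJ\subseteq\cU$, put $\cI=\cU\setminus\cJ$ and
\begin{align*}
z(\cJ)&=H(\bA_{\cJ}\mid\bA_{\cI},X),\\
\cE(\cJ)&=\{\cR:|\cR|>S+T,\ |\cR\cap\cI|<T\}.
\end{align*}
Let $|\cJ|=i$ and $\cE=\cE(\cJ)$. For $n\in\cJ$, Lemma~\ref{lem:leak} applies to $\cI\cup\{n\}$, so
\begin{align*}
z(\cJ)-z(\cJ\setminus\{n\})&=H(\bA_n\mid\bA_{\cI},X)\\
&\geq H(\bA_n\mid\bA_{\cI},X_{\cE^c})-\lambda_k.
\end{align*}
By subadditivity, correctness, and Lemma~\ref{lem:leak} for $\cI$,
\begin{align*}
\sum_{n\in\cJ}H(\bA_n\mid\bA_{\cI},X_{\cE^c})
&\geq H(\bA_{\cJ}\mid\bA_{\cI},X_{\cE^c})\\
&=H(X_{\cE}\mid\bA_{\cI},X_{\cE^c})+z(\cJ)\\
&\geq|X_{\cE}|-\lambda_k+z(\cJ).
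\end{align*}

Let $z_i$ and $x_i$ be the averages of $z(\cJ)$ and $|X_{\cE(\cJ)}|$ over the $i$-subsets $\cJ$ of $\cU$. The last two displays give
\begin{equation*}
(i-1)z_i-i\,z_{i-1}\geq x_i-(i+1)\lambda_k.
\end{equation*}
Divide by $i(i-1)$ and sum over $2\leq i\leq N'$. The left side telescopes to $z_{N'}/N'-z_1$. Since $z_1\geq0$,
\begin{equation}\label{eq:z}
z_{N'}\geq N'\sum_{i=2}^{N'}\frac{x_i}{i(i-1)}-2N^2\lambda_k.
\end{equation}

We compute the coefficient of $|X_{\cR}|$ in \eqref{eq:z}, for $|\cR|>S+T$. Let $a=|\cR\cap\cU|$, so that $a>T$. Order $\cU$ uniformly at random, and let $\pi\geq2$ be the number of elements up to and including the $(a-T+1)$-th element of $\cR$. The first $i$ elements form a set $\cJ$ with $\cR\in\cE(\cJ)$ exactly when $i\geq\pi$. The coefficient is therefore
\begin{equation*}
N'\,\E\sum_{i=\pi}^{N'}\frac{1}{i(i-1)}=N'\,\E\frac{1}{\pi-1}-1.
\end{equation*}
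We have $\Pr[\pi=i]=\binom{i-1}{a-T}\binom{N'-i}{T-1}/\binom{N'}{a}$, and so
\begin{align*}
\E\frac{1}{\pi-1}
&=\frac{\sum_i\binom{i-2}{a-T-1}\binom{N'-i}{T-1}}{(a-T)\binom{N'}{a}}\\
&=\frac{\binom{N'-1}{a-1}}{(a-T)\binom{N'}{a}}=\frac{a}{(a-T)N'}.
\end{align*}
Thus the coefficient is $\frac{a}{a-T}-1$. Since $D\geq H(\bA_{\cU})=|X|+z_{N'}$, we obtain
\begin{equation*}
D\geq\sum_{|\cR|>S+T}\frac{|\cR\cap\cU|}{|\cR\cap\cU|-T}\,|X_{\cR}|-2N^2\lambda_k.
\end{equation*}
Averaging over $\cU$ gives \eqref{eq:block}.
\end{IEEEproof}

\subsection{Passing to the Limit}

Let $\beta_r$ be the fraction of the $BPL$ symbols in the blocks that have exactly $r$ readers. Then $\sum_r r\beta_r\leq\Gamma M/(BP)$. Averaging Lemma~\ref{lem:block} over $k$ and using \eqref{eq:lambda} gives
\begin{align*}
\sum_{r\leq S+T}\beta_r&\leq\frac{6^N}{B}\cdot\frac{D}{PL},\\
\sum_{r>S+T}\beta_rd_r&\leq\Big(1+\frac{2N^23^N}{B}\Big)\frac{D}{PL}.
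\end{align*}
Take a sequence of schemes with $M\to\infty$, $\limsup\Gamma\leq\gamma$, and $d=\limsup D/(PL)<\infty$. Along a subsequence, $(\beta_r)$ converges to a distribution on $\{S+T+1,\ldots,N\}$ that has mean at most $\gamma$ and satisfies $\sum_r\beta_rd_r\leq d$. In particular, $\gamma\geq S+T+1$.

By Jensen's inequality, it remains to check that $d_r$ is nonincreasing and convex in $r$. Order the servers at random, and let $\iota_j$ indicate that the server in position $j$ is responsive. With $a_r=\sum_{j<r}\iota_j$ and $\phi(a)=a/(a-T)$, we have $d_r=\E\,\phi(a_r)$, which is nonincreasing. Since the indicators are exchangeable,
\begin{multline*}
d_{r+2}-2d_{r+1}+d_r\\
=\E\big[\iota_r\iota_{r+1}\big(\phi(a_r+2)-2\phi(a_r+1)+\phi(a_r)\big)\big]\geq0.
\end{multline*}
This proves Theorem~\ref{thm:main}.

\section{Query-Dependent Access Patterns}

\subsection{Proof of Theorem~\ref{thm:dyn}(a)}

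The scheme concatenates three components. The first makes the queries sparse, the second keeps the download small, and the third handles unresponsive servers and concentrated coalitions. Implied constants depend only on $q$ and $\varepsilon$.

The first component uses the squared Fourier transform construction of \cite{BMTW}.

\begin{Lemma}\label{lem:sparse}
Let $\nu>t\geq1$. Every element of $\F_q$ can be split at random into a sum of $\nu$ parts so that the distribution of any $t$ parts does not depend on the element, and the expected number of nonzero parts is $O(1+t^2/\nu)$.
\end{Lemma}
\begin{IEEEproof}
Define $\kappa$ by $\kappa\nu=t+(1+\sqrt{2q})\sqrt\nu$. If $\kappa>1$, then $\nu=O(1+t^2/\nu)$, and uniform additive sharing suffices. Assume $\kappa\leq1$. Let $\rho$ be the distribution on $\F_q$ that outputs $0$ with probability $\kappa$ and a uniform element otherwise.

For $\boldsymbol\xi\in\F_q^\nu$, let $\nu_a$ be the number of coordinates equal to $a$, and put $m(\boldsymbol\xi)=\nu_0-\max_{a\neq0}\nu_a$. Let $\vartheta(\boldsymbol\xi)$ be $(m(\boldsymbol\xi)-t)/\sqrt\nu$ clipped to $[0,1]$, and set
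\begin{equation*}
\psi(\boldsymbol\xi)=\vartheta(\boldsymbol\xi)\prod_i\sqrt{q\rho(\xi_i)}.
\end{equation*}
Under $\rho^{\otimes\nu}$, each $\nu_0-\nu_a$ with $a\neq0$ has mean $\kappa\nu$ and variance at most $\nu$. By Chebyshev's inequality, $\vartheta=1$ with probability at least $1/2$. Hence $\E\psi^2\geq1/2$ for uniform $\boldsymbol\xi$.

Draw $\mathbf{v}\in\F_q^\nu$ with probability $|\widehat\psi(\mathbf{v})|^2/\E\psi^2$, where $\widehat\psi$ is the Fourier transform for a nontrivial additive character $\chi$. Then $\E\chi(\mathbf{y}\cdot\mathbf{v})$ is proportional to $\E\,\psi(\boldsymbol\xi)\psi(\boldsymbol\xi+\mathbf{y})$. This vanishes if all but at most $t$ coordinates of $\mathbf{y}$ equal the same $a\neq0$. Indeed, $m(\boldsymbol\xi)>t$ then forces $\nu_0-\nu_a<t$ at $\boldsymbol\xi+\mathbf{y}$. It follows that $\sum_iv_i$ is uniform and independent of any $t$ coordinates of $\mathbf{v}$.

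To split an element, condition on $\sum_iv_i$ being that element. This does not change $\Pr[v_i\neq0]$, which by Parseval's identity is $\E[\operatorname{Var}_{\xi_i}\psi]/\E\psi^2$. Changing $\xi_i$ changes $\vartheta$ by at most $2/\sqrt\nu$, and $|\sqrt{q\rho(\xi_i)}-1|\leq q\kappa$. The product of the other factors has mean square $1$. Hence
\begin{equation*}
\Pr[v_i\neq0]\leq2\big(q\kappa+2/\sqrt\nu\big)^2.
\end{equation*}
Summing over $i$ proves the lemma.
\end{IEEEproof}

Let $p$ be the characteristic of $\F_q$, let $\Delta=\lceil4/\varepsilon\rceil$, and choose $\eta\in(0,1)$ with $(1-\eta)^{-2}\leq1+\varepsilon$. The second component is the lifted code of \cite{GKS}. We include the short proof.

\begin{Lemma}\label{lem:lift}
For every large enough power $h$ of $p$, there is a linear map $\Phi:\F_q^{h^\Delta}\to\F_q^{k}$ with $k\geq(1-\eta)h^\Delta$ under which every unit vector has $h^{\Delta-1}$ preimages with pairwise disjoint supports of size less than $h$.
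\end{Lemma}
\begin{IEEEproof}
Index the coordinates by the points of $\F_h^\Delta$. Let $\Phi$ be the quotient map by the span of the incidence vectors of all affine lines, and choose a basis of the quotient among the images of points. Modulo this span, a point equals minus the sum of the other points on any line through it. This gives the required preimages. It remains to bound the rank of the incidence vectors, which is the same over $\F_q$ and $\F_h$.

Write $h=p^e$, and fix $w$ with $p^w>\Delta$. Call a monomial $\prod_ix_i^{a_i}$ with $a_i<h$ \emph{good} if there are $w$ consecutive positions, among the $e$ base-$p$ digits, in which all $a_i$ vanish. The fraction of monomials that are not good is at most $(1-p^{-w\Delta})^{\lfloor e/w\rfloor}$, which tends to $0$.

Restrict a good monomial to a line with parameter $z$. By Lucas' theorem, we get a combination of powers $z^{\sum b_i}$, where each $b_i$ is digitwise at most $a_i$. Multiplication by a power of $p$ modulo $h-1$ rotates the digits, so it can move the common zeros to the top. The rotated $b_i$ then have sum less than $h-1$. Thus $\sum b_i$ is not a positive multiple of $h-1$, and the monomial sums to zero on the line. The good monomials are linearly independent functions, so the rank is at most $\eta h^\Delta$ for large $h$.
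\end{IEEEproof}

The third component is a ramp secret sharing scheme from a random linear code \cite{CCGHV}.

\begin{Lemma}\label{lem:ramp}
There is $\delta\in(0,1)$ such that for every $K\geq1/\delta$, a vector in $\F_q^{K'}$ with $K'=\lceil(1-\eta)K\rceil$ can be linearly shared into $K$ symbols of $\F_q$, with privacy against any $\delta K$ shares and linear recovery after any $\delta K$ erasures.
\end{Lemma}
\begin{IEEEproof}
Share $\mathbf{x}$ as $\mathbf{x}\mathbf{G}_1+\mathbf{z}\mathbf{G}_0$, where $\mathbf{z}$ is uniform of length $\lceil\eta K/2\rceil$. It suffices that any $\lfloor\delta K\rfloor$ columns of $\mathbf{G}_0$ are independent, and that the stacked matrix keeps full row rank when any $\lfloor\delta K\rfloor$ columns are deleted. For uniformly random matrices, each of these $2\binom{K}{\lfloor\delta K\rfloor}$ conditions fails with probability at most $q^{2-(\eta/2-\delta)K}$. For small $\delta$, the union bound is below $1$.
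\end{IEEEproof}

\subsubsection*{Parameters}
Put $\varrho=(S+T)/\Gamma_0$, so that the target load is $O(P\Gamma_0\varrho^\varepsilon)$. The Cauchy--Schwarz inequality gives $(S+T)^2\leq(S+T^2/N)(S+N)$, and hence $\Gamma_0\varrho^2\leq2N$.

Suppose first that $\varrho$ exceeds a large constant. Let $K=\lceil\Gamma_0/\delta\rceil$ and $t=\lceil\varrho\rceil$, and let $h$ be the largest power of $p$ with $h^\Delta\leq\delta\varrho^2/4$. Then Lemma~\ref{lem:lift} applies, $t<h^{\Delta-1}$, and $Kh^\Delta\leq N$. Form $K$ disjoint groups of $h^\Delta$ servers, and leave the other servers idle. Let $L=K'k$, and index the columns by pairs $(i,j)\in[0:K')\times[0:k)$.

\subsubsection*{Queries and Answers}
Treat the rows of $\bC$ separately, and let $(c_m)$ be one of them. Independently for each symbol $W_{m,(i,j)}$, the user does the following.
\begin{enumerate}
\item Share $c_m\mathbf{e}_i$ into $(v_b)_{b\in[0:K)}$ by Lemma~\ref{lem:ramp}.
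\item Split each $v_b$ into $h^{\Delta-1}$ parts by Lemma~\ref{lem:sparse}.
\item Multiply these parts by the preimages of $\mathbf{e}_j$ in Lemma~\ref{lem:lift} and add the results. This gives a vector with image $v_b\mathbf{e}_j$ under $\Phi$. Each server of group $b$ receives one coordinate of it as its coefficient for the symbol.
\end{enumerate}
Each server returns the corresponding linear combination of the symbols, reading only those with nonzero coefficients.

\subsubsection*{Decoding}
At most $S\leq\delta K$ groups contain an unresponsive server. Apply $\Phi$ to the answers of each other group. By linearity, the $j$-th coordinates of the results are ramp shares of $(\sum_mc_mW_{m,(i,j)})_i$, so this vector can be recovered. The download is at most $PKh^\Delta\leq(1+\varepsilon)PL$.

\subsubsection*{Privacy}
Because the supports are disjoint, a server sees at most one part of each split. The view of a group with at most $t$ colluders therefore does not depend on $v_b$. At most $T/\varrho\leq\delta K$ groups have more colluders, and their shares $v_b$ reveal nothing about $c_m$.

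\subsubsection*{Load}
We have $t^2=O(h^\Delta)$ and $h^2\leq\varrho^\varepsilon$. Hence
\begin{equation*}
\Gamma\leq PKh\cdot O\big(1+t^2/h^{\Delta-1}\big)=O(PKh^2)=O(P\Gamma_0\varrho^\varepsilon).
\end{equation*}

If $\varrho$ is below the constant, use only the first step, with $K=\lceil(S+T)/\delta\rceil\leq N$ single servers and $L=K'$. Then $D\leq PK\leq(1+\varepsilon)PL$ and $\Gamma\leq K=O(\Gamma_0\varrho^\varepsilon)$. This proves part (a).

\subsection{Proof of Theorem~\ref{thm:dyn}(b)}

Let $\mathcal{A}$ be a finite set, and let $\bot$ be an additional blank symbol. The \emph{weight} of a word is its number of non-blank entries.

\begin{Lemma}\label{lem:schwarz}
Let $\mu_0,\mu_1$ be distributions on $(\mathcal{A}\cup\{\bot\})^N$ with disjoint supports and equal marginals on every $T$ coordinates. Then their common expected weight $\gamma$ is at least $(T+1)^2/(4N)$.
\end{Lemma}
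\begin{IEEEproof}
Put $\theta=\frac{T+1}{2N}$ and $\beta=\frac{1-\theta}{1+\theta}\in(0,1)$. Write $[y]$ for the unit mass at $y$. For complex $z$, define a linear operator on measures by
\begin{align*}
\Psi_z[\bot]&=\frac{z+\beta}{1+\beta z}\,[\bot],\\
\Psi_z[y]&=\frac{(1-\beta)^2z\,[y]+\beta(1-z)^2\,[\bot]}{(1-\beta z)^2},\quad y\in\mathcal{A}.
\end{align*}
On the unit circle, $|1-\beta z|^2=(1-\beta)^2+\beta|1-z|^2$, so $\Psi_z$ has $\ell_1$ operator norm $1$ there. Let $\sigma=(\mu_1-\mu_0)/2$, which has $\ell_1$ norm $1$, and set
\begin{equation*}
G(z)=\langle\operatorname{sgn}\sigma,\Psi_z^{\otimes N}\sigma\rangle.
\end{equation*}
Then $G$ is analytic near the closed unit disc, and $|G|\leq1$ on its boundary.

The operator $\Psi_0$ sends every unit mass to $\beta[\bot]$. Expand $\Psi_z^{\otimes N}$ using $\Psi_z=\Psi_0+(\Psi_z-\Psi_0)$. A term with at most $T$ factors $\Psi_z-\Psi_0$ depends only on a marginal of $\sigma$ on at most $T$ coordinates, and this marginal is zero. Thus $G$ vanishes to order at least $T+1$ at $0$. By the maximum principle, $|G(z)|\leq z^{T+1}$ for $z\in[0,1]$.

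Since $\Psi_1$ is the identity, $G(1)=1$, and therefore $G'(1)\geq T+1$. The derivative of $\Psi_z$ at $1$ is diagonal, with entry $\theta$ at $\bot$ and $1/\theta$ elsewhere. Hence
\begin{equation*}
T+1\leq G'(1)=(N-\gamma)\theta+\frac{\gamma}{\theta}\leq\frac{T+1}{2}+\frac{2N\gamma}{T+1},
\end{equation*}
which gives the claim.
\end{IEEEproof}

Now consider a scheme with answers in $\mathcal{A}$, and let $\bC$ be uniform. For each value of $(\bC,\cQ)$ and each set $\cU$ of $N-S$ servers, fix a correct decoding map $\mathcal{A}^{\cU}\to\F_q^{P\times L}$. Let $\Theta$ consist of the decoding maps in use and the $N$ answers. It takes values in a finite set that does not depend on $M$.

Choose a position $(m,j)$ of $\bW$ uniformly and independently, and let $\mathbf{c}$ be column $m$ of $\bC$. Put $Y_n=\bot$ if server $n$ does not read this position. Otherwise, let $Y_n$ be the answer that it would give if the symbol there were increased by $1$. The expected weight of $Y$ is $\Gamma$.

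A server that does not read the symbol gives the same answer after the change. So for each $\cU$, the pair $(\Theta,Y_{\cU})$ determines the output both before and after the change. The difference of the two outputs in column $j$ is $\mathbf{c}$. Thus $\mathbf{c}$ is a fixed function of $(\Theta,Y)$. It is zero whenever $Y$ has weight at most $S$, since $Y_{\cU}$ is then blank for some $\cU$.

The columns of $\bC$ are independent, and $\bC$ is independent of $(\cQ_{\cT},\bW)$ when $|\cT|\leq T$. Hence
\begin{equation*}
I(\mathbf{c};\Theta,Y_{\cT})\leq\frac1M\,I(\bC;\Theta,\cQ_{\cT},\bW)\leq\frac{H(\Theta)}{M}\to0.
\end{equation*}
Pass to a subsequence along which $\Gamma$ tends to its lower limit and the distribution of $(\mathbf{c},\Theta,Y)$ converges. In the limit, $\mathbf{c}$ is uniform and independent of $(\Theta,Y_{\cT})$ for every $|\cT|\leq T$, and the relations of the previous paragraph still hold.

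Condition on a value of $\Theta$ for which the expected weight $\gamma$ is at most $\liminf\Gamma$. Let $\mu_0$ and $\mu_1$ be the distributions of $Y$ given $\mathbf{c}=\mathbf{0}$ and given one nonzero value of $\mathbf{c}$. They satisfy the hypotheses of Lemma~\ref{lem:schwarz}, so $\gamma\geq(T+1)^2/(4N)$. Every word in the support of $\mu_1$ has weight at least $S+1$, so $\gamma\geq S+1$. Together these bounds give $\Gamma_0\leq5\gamma$, which proves part (b).

\end{document}
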